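# Correlation-induced attractors of neural moment equations can be arbitrary

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment equations extend the Wilson–Cowan description of a large stochastic network by coupling the mean activity to its correlations. They can have attractors that the rate equations lack, even for infinitely many neurons. We show that these attractors can carry any dynamics while the network itself is at rest.

We consider the Gaussian closure and the Taylor closures of every order $K\ge2$. The latter are finite expansions about the mean, closed by a polynomial rule that commutes with affine maps, and they include the truncation used by Bressloff and by Buice, Cowan and Chow. Given such a closure and a smooth flow on a closed manifold, we construct a network with logistic activation whose Wilson–Cowan equation is globally exponentially stable. Its moment equations have an attracting invariant manifold that carries the given flow, up to a change of time scale and an arbitrarily small $C^r$ error. This attractor persists for all large network sizes, although the Markov chain concentrates at its equilibrium. The mean rates on it lie in $(0,1)$, and for the Bressloff, Buice–Cowan–Chow and Gaussian equations the covariance is positive semidefinite.

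For $K\ge3$ the network can even be contracting, a property that excludes such attractors from the standard second-order equations. With general smooth activation rates and infinite size, every Taylor closure reproduces the time-rescaled flow exactly, on moment vectors of true probability laws.

## Introduction

The activity of a large assembly of neurons is usually summarized by a few population rates, which obey the equations of Wilson and Cowan (WC) [20]. These equations ignore the randomness of firing. A common way to restore it is to model the network by a Markov chain, expand the activation functions about the mean, and truncate the resulting hierarchy of moments. At second order this gives the models of Bressloff [2] and of Buice, Cowan and Chow (BCC) [4]. Truncations of higher order are widely used in chemical kinetics [1, 7]. Their appeal is that a stochastic network becomes a differential equation, whose attractors and bifurcations can be computed.

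Touboul and Ermentrout [17] carried out this program for the Bressloff and BCC models. They observed that the two have a common infinite-size limit, which is strictly richer than the WC system. They proved that with one population it has no stable equilibrium of positive variance. With two populations they found numerically new cycles and chaotic orbits, which they called *correlation-induced behaviors*. Some features of the moment equations matched their simulations of the Markov chain, and others did not. This leaves a general question. Which correlation-induced behaviors can occur, and what does their presence imply about the network? One might hope that an attractor is meaningful if it is robust, has admissible means and covariances, and survives as the size tends to infinity. One might also hope that a truncation of higher order removes the artifacts.

Earlier work on this question is mostly local or numerical. Grima [7] estimated the accuracy of closures for large monostable systems. Spurious equilibria and oscillations in particular reaction and population models were studied by Schnoerr, Sanguinetti and Grima [14] and by Nåsell [12], and discussed heuristically in [3]. Painchaud, Desrosiers and Doyon [13] replaced the Taylor expansion by a bounded approximation, and found correlated equilibria that do describe ensemble averages. Kuehn and Mölter [10] studied which closures preserve a given bifurcation.

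We show that both hopes fail in general. For the Gaussian closure and for every Taylor closure, any flow on a closed manifold can be approximated on a robust attractor of the moment equations of a globally stable logistic network. In one respect, raising the order makes matters worse. Contraction of the WC system protects the standard second-order equations, but it protects no Taylor closure of order three or more. The network depends on the closure and on the flow, and its size and weights may be large.

Results stating that a class of equations contains all dynamics go back to Smale [15], and are known for deterministic neural networks [6, 18]. We borrow from these the use of a low-rank connectivity matrix. The difficulty here is different, because the prescribed dynamics must be absent from the vector field and present in its closure. All moments must also remain stable along orbits that may be chaotic, although at second order the covariance evolves by the linearized flow along the mean.

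Section 1 describes the models. Section 2 constructs the attractors of the infinite-size equations, first for general rates and then for logistic networks. Section 3 treats finite sizes and the Markov chain. Two appendices contain tools on invariant manifolds and on approximation.

## 1 Markovian networks and their moment equations

### 1.1 The network

We consider $M$ populations of sizes $N_i$, with $N=\sum N_i$ and each $N_i/N$ bounded below. The rescaled activity $X_i$ jumps by $1/N_i$ at rate $N_if_i(X)$, and by $-1/N_i$ at rate $N_i\alpha_iX_i$. Here $\alpha_i>0$, and $f_i$ is positive and belongs to $C_b^\infty(\mathbb R^M)$, the space of functions that are bounded with all their derivatives. The rate equation is $\dot x=F(x)$, where
$$F_i(x)=-\alpha_ix_i+f_i(x). \tag{1}$$
The network is *logistic* if it has the usual WC form
$$\alpha_i=1,\qquad f_i(x)=f(s_i),\qquad s_i=\sum_jw_{ij}x_j+I_i,\qquad f(s)=\frac1{1+e^{-s}}.$$

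We call a vector field *admissible* if it has the form (1) with $\alpha_i>0$ and $f_i\in C_b^\infty$ of any sign. Let $\varphi_t$ be its flow.

- The field is *globally stable* if there is an equilibrium $x^*$ with $|\varphi_t(x)-x^*|\le Ce^{-\lambda t}|x-x^*|$ for all $x$ and $t\ge0$, for some $\lambda>0$.
- It is *contracting* [11] if $\langle DF(x)u,u\rangle\le-\lambda\langle u,u\rangle$ for all $x,u$, for some $\lambda>0$ and some fixed inner product.

Contraction implies global stability. For global stability it is enough that $x^*$ attract all orbits and that $DF(x^*)$ be Hurwitz, meaning that all its eigenvalues have negative real part. Indeed, orbits enter a fixed ball at an exponential rate, and the attraction is uniform on compact sets.

If $F$ is globally stable and $T$ is large, the function $V(x)=\int_0^T|\varphi_t(x)-x^*|^2dt$ satisfies
$$V\asymp|x-x^*|^2,\quad F\cdot\nabla V\le-\tfrac12|x-x^*|^2,\quad|\nabla V|\le C|x-x^*|,\quad|D^2V|\le C(1+|x|). \tag{2}$$
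After a perturbation that is small in $C^1_b$, the function $V$ still drives all orbits into a small neighborhood of $x^*$, where the sink persists. Global stability is therefore preserved by such perturbations, and so is contraction.

### 1.2 Closures

A *moment vector* of order $K$ on $\mathbb R^d$ is a linear functional $m$ on the polynomials of degree at most $K$, with $m(1)=1$. We write $\nu$ for its mean, $\Delta$ for its covariance, and $\mu_j(u)=m((u\cdot(x-\nu))^j)$ for its central moments in the direction $u$. A closure extends $m$ to a functional $P_m$ on smooth functions, which stands for the expectation.

**Definition 1.** Let $2\le K\le J$. For $K<j\le J$, let $\Phi_j(\mu_2,\dots,\mu_K)$ be a real polynomial, homogeneous of weight $j$ when $\mu_i$ has weight $i$. Assume $\Phi_J\not\equiv0$ if $J>K$. The associated *Taylor closure of order $K$* is defined as follows.

- $P_m(q)$ depends only on the Taylor polynomial of $q$ of degree $J$ at $\nu$.
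- $P_m=m$ in degrees at most $K$.
- $P_m((u\cdot(x-\nu))^j)=\Phi_j(\mu_2(u),\dots,\mu_K(u))$ for $K<j\le J$.

The last expression is a form of degree $j$ in $u$, so it determines all mixed central moments of order $j$. The case $J=K$ is the *plain truncation*, which drops all central moments above order $K$. Cumulant neglect, with the expansion stopped at a finite total degree, is another example.

We also consider the *Gaussian closure*. Here $K=2$, and $P_m$ is the Gaussian law with mean $\nu$ and covariance $\Delta\ge0$. It involves no Taylor expansion.

All these closures commute with affine maps $T$ between spaces of any dimensions:
$$P_{T_*m}(q)=P_m(q\circ T). \tag{3}$$

### 1.3 The infinite-size and finite-size equations

The *infinite-size equations* of a field $F$ are
$$\frac{d}{dt}m(\psi)=P_m(F\cdot\nabla\psi),\qquad\deg\psi\le K. \tag{4}$$
For the plain truncation of order two and for the Gaussian closure, they read
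$$\dot\nu=\bar F,\qquad\dot\Delta=\bar A\Delta+\Delta\bar A^T. \tag{5}$$
In the first case $\bar F=F(\nu)+\frac12\sum\Delta_{ij}\partial_i\partial_jF(\nu)$ and $\bar A=DF(\nu)$, which is the infinite-size model of [17]. In the second case $\bar F$ and $\bar A$ are the Gaussian averages of $F$ and $DF$. We call these two systems the *standard second-order equations*.

By *finite-size equations* we mean any family of systems that converges to (4) as $N\to\infty$, locally uniformly with all derivatives. Applying a closure to the master equation gives such a family. The three second-order examples below add a diagonal matrix $\operatorname{diag}(\sigma_i/N_i)$ to $\dot\Delta$.

- In Bressloff's model, $\sigma_i=\alpha_i\nu_i+f_i(\nu)$.
- In the Gaussian closure of the master equation, $\sigma_i=\alpha_i\nu_i+P_m(f_i)$.
- The BCC model is usually written for $\Delta-\operatorname{diag}(\nu_i/N_i)$. In terms of $\Delta$ it has $\sigma_i=2\alpha_i\nu_i+\dot\nu_i$, and its equation for the mean differs from (5) by $O(1/N)$.

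### 1.4 Reproducing a flow

Throughout the paper we fix an integer $r\ge1$, a smooth closed manifold $S\subset\mathbb R^k$, and a smooth vector field $g$ on $S$.

A closed invariant $C^{r+1}$ manifold $\Sigma$ is *normally attracting* if there are $\lambda>(r+1)\lambda'\ge0$ such that the linearized flow is $O(e^{\lambda'|t|})$ on $T\Sigma$ for all $t$, and $O(e^{-\lambda t})$ on the quotient by $T\Sigma$ for $t\ge0$. Such a manifold attracts a neighborhood and persists under perturbation (Appendix A).

**Definition 2.** A system *reproduces $g$ within $\gamma$* on $\Sigma$ if $\Sigma$ is normally attracting and some $C^{r+1}$ diffeomorphism $\Sigma\to S$ carries a positive constant multiple of its vector field to a field at $C^r$ distance less than $\gamma$ from $g$. If that distance is zero, it reproduces $g$ *exactly*.

We extend $g$ to a compactly supported field on $\mathbb R^k$ for which $S$ is normally attracting. Near $S$ one may take $g(\pi\xi)-L(\xi-\pi\xi)$, where $\pi$ is the nearest-point projection and $L$ is large. We also fix a smooth cutoff $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$.

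## 2 Correlation-induced attractors of the infinite-size system

### 2.1 Contracting networks at order two

We begin with a case in which the moment equations have the right asymptotic behavior.

**Proposition 1.** *If $F$ is admissible and contracting, every solution of the standard second-order equations converges to $(x^*,0)$.*

*Proof.* The matrix $\bar A$ is a Jacobian of $F$ or an average of Jacobians, so it satisfies the contraction inequality. Hence $\Delta(t)\to0$ exponentially. Since $D^2F$ is bounded, $\dot\nu=F(\nu)+O(|\Delta|)$, and contraction gives $\nu\to x^*$. ∎

We now show that contraction cannot be weakened to global stability in this statement, and that the statement fails at all higher orders.

### 2.2 Taylor closures of arbitrary order

**Theorem 1.** *For every Taylor closure of order $K\ge2$ there is a network with $k+2$ populations and smooth rates $0<f_i<\alpha_i$, not necessarily logistic, with the following properties.*

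*i) Its rate equation is globally stable. If $K\ge3$, it is contracting.*

*ii) Its infinite-size equations reproduce $g$ exactly on a manifold $\Sigma$.*

*iii) Every point of $\Sigma$ is the moment vector of a probability law on $(0,1)^{k+2}$ with nonzero covariance.*

The construction uses three variables. A scalar $y$ carries all the fluctuations, a scalar $z$ holds the moments of $y$ at a prescribed value, and $\xi\in\mathbb R^k$ follows $g$. The main ingredient is a polynomial $h(y)$ such that, in the closed equations, a term $\zeta h(y)$ leaves a deterministic variable $\zeta$ at rest but damps all its fluctuations. To find $h$ we need to linearize the closure.

Let $m^*$ be a moment vector in the single variable $y$, with mean zero, and write $P=P_{m^*}$. Let $W_l$ be the space of polynomials in $y$ of degree at most $K-l$. With $m_j=m(y^j)$, define for polynomials $Q$ and $q$
$$\Pi_0Q=\sum_{j=1}^K\frac{\partial P_m(Q)}{\partial m_j}\Big|_{m^*}y^j,\qquad\Pi_lq=(\Pi_0Q)^{(l)}\quad\text{where }Q^{(l)}=q.$$
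Since $\Pi_0Q=Q-Q(0)$ on $W_0$, the map $\Pi_l$ is well defined. It is a projection onto $W_l$ for $1\le l\le K$, it vanishes for $l>K$, and it depends polynomially on $m^*$.

**Lemma 1.** *Let $\zeta$ be an additional vector variable.*

*a) At the moment vector $m^*\otimes\delta_{\zeta_0}$, the derivative of $P_m((\zeta-\zeta_0)^\beta q(y))$ in a direction $c$ equals $c((\zeta-\zeta_0)^\beta\,\Pi_{|\beta|}q)$.*

*b) $P\circ\Pi_1=P$.*

*c) Assume $\mu_J:=P(y^J)\ne0$ and put $e=y^J/\mu_J$. For every polynomial $w$,*
$$P(ew)=w(0),\quad\Pi_0(yew)=(J+1)w(0)\,y,\quad\Pi_1(ew)=w(0),\quad\Pi_l(ew)=0\ \ (l\ge2).$$

*Proof.* For every vector $t$, the map $(y,\zeta)\mapsto y+t\cdot(\zeta-\zeta_0)$ sends $m^*\otimes\delta_{\zeta_0}$ to $m^*$. By (3), the derivative of $P_m(Q(y+t\cdot(\zeta-\zeta_0)))$ in the direction $c$ is $c((\Pi_0Q)(y+t\cdot(\zeta-\zeta_0)))$. Comparing the coefficients of $t^\beta$ gives a). Taking for $c$ the derivative of $m^*\otimes\delta_{\zeta_0}$ with respect to a scalar $\zeta_0$ gives b).

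For c), write $P_m(y^n)=\sum_{j\le J}\binom nj\nu^{n-j}P_m((y-\nu)^j)$. At $\nu=0$ this vanishes for $n>J$. Differentiating there gives $\Pi_0y^{J+1}=(J+1)\mu_Jy$, and $\Pi_0y^n=0$ for $n\ge J+2$. The four identities follow. ∎

*Proof of Theorem 1.*

**Step 1: the law of $y$.** Let $m^\circ$ be the vector with $m_1=\dots=m_{K-1}=0$ and $m_K=1$. By homogeneity, for $0\le n<2K$ the number $P_{m^\circ}(y^n)$ equals $1$ if $n\in\{0,K\}$ and $0$ otherwise. The form $(w_1,w_2)\mapsto P(w_1w_2)$ on $W_1$ is therefore nondegenerate at $m^\circ$, and hence for $m^*$ near $m^\circ$.

For such $m^*$ there are a unique $p\in W_1$ and a unique monic polynomial $a$ of degree $K$ with
$$P(pw)=w(0),\qquad P(aw)=0\qquad(w\in W_1). \tag{6}$$
They are rational functions of $m^*$, equal at $m^\circ$ to $p=1$ and $a=y^K-1$. If $K\ge3$, differentiating $P(py^{K-1})=0$ at $m^\circ$ gives $\partial p'(0)/\partial m_{K-1}=-1$. Thus $p'(0)$ is not identically zero.

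The vectors $(m_2,\dots,m_K)$ of centered, compactly supported laws form a convex set. This set lies in no hyperplane, as one sees by dilating a law whose moments $m_2,\dots,m_K$ are all nonzero. Its closure contains $m^\circ$: put mass $R^{-K}$ at $R$, put the remaining mass at the point that makes the mean zero, and let $R\to\infty$.

We can therefore choose $m^*$ in the interior of this set, as close to $m^\circ$ as we wish, with $\mu_J\ne0$, and with $p'(0)\ne0$ if $K\ge3$. Steps 3 and 4 determine how close it must be. Set
$$h=e-p.$$
By (6) and Lemma 1, $P(hw)=0$ for all $w\in W_1$.

**Step 2: the vector field.** If $K\ge3$, choose $\sigma=\pm1$ so that $\sigma h'(0)<0$. If $K=2$, then $p=1$, and we take $\sigma=1$. Define $v(y)=\sum_{j=1}^{K-1}v_jy^j$ by
$$v_{K+1-j}=-(-\sigma)^{K-j}\,\frac{(j-1)!}{K!}\binom K{j-2},\qquad2\le j\le K. \tag{7}$$
For large $\Lambda$ and small $\varepsilon\ge0$, consider the field $F^0$ given by
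$$\begin{cases}\dot y=\sigma h(y)+zv(y)-\Lambda ye(y),\\ \dot z=a(y)-Kz+\Lambda zh(y),\\ \dot\xi=\Lambda\xi h(y)+\varepsilon g(\xi).\end{cases} \tag{8}$$

Let $\mathcal N=\{m^*\otimes\delta_{(0,\xi)}:\xi\in\mathbb R^k\}$. At a point of $\mathcal N$, identity (3) gives $P_m(q)=P(q(\cdot,0,\xi))$. If $\deg\psi\le K$, the first derivatives of $\psi$, restricted to $(\cdot,0,\xi)$, belong to $W_1$. The functional $P$ annihilates $hW_1$, $aW_1$ and $yeW_1$. Hence
$$P_m(F^0\cdot\nabla\psi)=\varepsilon g(\xi)\cdot m(\nabla_\xi\psi).$$
So $\mathcal N$ is invariant under (4), and the flow on it is $\dot\xi=\varepsilon g(\xi)$.

**Step 3: linearization.** Take $\varepsilon=0$. We claim that at each point $\xi_0$ of $\mathcal N$ the Jacobian has $k$ zero eigenvalues, and that all the others have negative real part.

For a variation $c$, put
$$c_{i,\beta}(w)=c(z^i(\xi-\xi_0)^\beta w),\qquad w\in W_l,\quad l=i+|\beta|\le K,$$
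so that $c_{0,0}(1)=0$. Lemma 1a gives
$$\begin{aligned}\dot c_{i,\beta}(w)={}&\Lambda\,c_{i,\beta}(B_lw)+c_{i,\beta}\big(\Pi_l(\sigma hw'-iKw)\big)\\&+c_{i+1,\beta}\big(\Pi_{l+1}(vw')\big)+i\,c_{i-1,\beta}\big(\Pi_{l-1}(aw)\big)+\cdots\end{aligned} \tag{9}$$
where $B_lw=\Pi_l(lhw-yew')$. The omitted terms are proportional to $\xi_0$ and involve only multi-indices of length $|\beta|-1$. The Jacobian is thus block triangular. It has one diagonal block for each $\beta$, of the form $\Lambda B+E$, and these blocks do not depend on $\xi_0$. By Lemma 1c,
$$B_0w=-(J+1)w'(0)y,\qquad B_1w=w(0)-\Pi_1(pw),\qquad B_lw=-l\,\Pi_l(pw)\ \ (l\ge2).$$

These formulas do not contain $\mu_J$, and they are continuous at $m^\circ$. There $B_1w=w(0)-w$ and $B_l=-l\,\mathrm{Id}$ for $l\ge2$. Moreover $P\circ B_1=0$, by (6) and Lemma 1b. For $m^*$ near $m^\circ$ we conclude that:

- $B_l$ is Hurwitz for $l\ge2$;
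- $B_1$ has a simple eigenvalue $0$, and its other eigenvalues are near $-1$;
- the null vector $w_*$ of $B_1$ with $P(w_*)=1$ tends to $1$ as $m^*\to m^\circ$.

We use a standard fact of perturbation theory [9, Chapter II]. Suppose that the eigenvalues of $B$ have negative real part, except possibly for a semisimple eigenvalue $0$ with spectral projection $Q$. As $\Lambda\to\infty$, exactly $\dim\ker B$ eigenvalues of $\Lambda B+E$ converge, to those of $QE|_{\ker B}$, and the real parts of the others tend to $-\infty$.

It follows that the blocks with $|\beta|\ge2$ are Hurwitz for large $\Lambda$. Each of the $k$ blocks with $|\beta|=1$ has a single bounded eigenvalue. That eigenvalue is exactly $0$, because $\mathcal N$ consists of equilibria and its $k$ coordinate tangent vectors lie in these $k$ blocks.

**Step 4: the block $\beta=0$.** Here $\ker B$ is defined by
$$c_{0,0}(y)=0,\qquad c_{1,0}=\bar zP,\qquad c_{i,0}=0\ \ (i\ge2).$$
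Coordinates on it are $x_j=c_{0,0}(y^j)$ for $2\le j\le K$, and $\bar z=c_{1,0}(w_*)$. These linear forms are preserved by $Q$. For $j\ge2$ the polynomial $\Pi_0(ey^{j-1})$ is a multiple of $y$, and we have $P(hw_*')=0$. By (9), the reduced system $QE|_{\ker B}$ is therefore
$$\dot x_j=-\sigma j\,c_{0,0}\big(\Pi_0(py^{j-1})\big)+jP(vy^{j-1})\bar z,\qquad\dot{\bar z}=c_{0,0}\big(\Pi_0(aw_*)\big)-K\bar z.$$
As $m^*\to m^\circ$ it converges to
$$\dot x_j=-\sigma jx_{j-1}+jv_{K+1-j}\bar z\quad(x_1=0),\qquad\dot{\bar z}=x_K-K\bar z.$$
This is a companion system, and (7) is the pole placement that makes its characteristic polynomial equal to
$$\lambda^K+K\lambda^{K-1}-\sum_{j=2}^K(-\sigma)^{K-j}\frac{K!}{(j-1)!}v_{K+1-j}\lambda^{j-2}=(\lambda+1)^K.$$

This holds for both signs $\sigma$. We fix $m^*$ close enough to $m^\circ$ for the reduced system to be Hurwitz, and then fix $\Lambda$ large. The claim of Step 3 follows. By Lemma A1, for all small $\varepsilon>0$ the manifold
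$$\Sigma=\{m^*\otimes\delta_{(0,\xi)}:\xi\in S\}$$
is normally attracting, and $g$ is reproduced exactly on it.

**Step 5: making the rate equation stable.** Near $\Sigma$, equations (4) depend only on the values of the field near the set of means $\{(0,0)\}\times S$. We are free to change it elsewhere. Write (8) as
$$\dot y=\sigma(h(0)+h'(0)y)+R_1,\qquad\dot z=a(0)-\alpha_zz+R_2,\qquad\dot\xi=-\alpha_\xi\xi+R_3,$$
with $\alpha_\xi=\Lambda p(0)>0$ and $\alpha_z=K+\alpha_\xi$. Near the origin the polynomial $R_1(y,z)$ is $O(y^2+|yz|)$, because $v(0)=0$. The polynomial $R_2(y,z)$ is divisible by $y$, and $R_3=\Lambda\xi(h(y)-h(0))+\varepsilon g(\xi)$.

If $K\ge3$, let $\ell(y)=\sigma(h(0)+h'(0)y)$. If $K=2$, let $\ell$ be smooth, equal to $-1$ near $0$, negative on $[-1,1]$, and equal to $-(y+2)$ for $|y|\ge1$. In both cases $\ell$ has a single zero $y^*\ne0$, with $\ell'(y^*)<0$. Let $\chi_1\in C_c^\infty(\mathbb R^k)$ equal $1$ near $S$, and define $F$ by
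$$\begin{cases}\dot y=\ell(y)+\chi(y/\delta)\chi(z/\delta)R_1,\\ \dot z=a(0)-\alpha_zz+\chi(y/\delta)\chi(z)R_2,\\ \dot\xi=-\alpha_\xi\xi+\chi(y/\delta)\chi_1(\xi)R_3.\end{cases}$$
This field is admissible and agrees with $F^0$ near the set of means.

In the strip $|y|\le\delta$ we have $\dot y=\ell(0)+O(\delta)$, and outside it $\dot y=\ell(y)$. For small $\delta$, the variable $y$ therefore tends monotonically to $y^*$ and eventually stays outside the strip. From then on $z$ and $\xi$ relax linearly. The limiting equilibrium has a Hurwitz Jacobian, so $F$ is globally stable.

If $K\ge3$, then uniformly in space
$$DF=\begin{pmatrix}\sigma h'(0)+O(\delta)&O(\delta)&0\\O(1)&-\alpha_z+O(\delta)&0\\O(1+\varepsilon/\delta)&0&-\alpha_\xi\mathrm{Id}+O(\delta+\varepsilon)\end{pmatrix}.$$
Use the squared norm $y^2+\theta_1z^2+\theta_2|\xi|^2$. Choose $\theta_1$ small, then $\varepsilon$ and $\delta$ small, and finally $\theta_2$ small. Since $\sigma h'(0)<0$, the field is contracting.

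Finally, translate all coordinates by a large positive constant and multiply them by a small one. This makes $0<f_i<\alpha_i$ and moves the supports of the laws in $\Sigma$ into $(0,1)^{k+2}$. By (3), the other properties are unchanged. ∎

Taking for $S$ a point, we obtain two populations with general rates and an exponentially stable correlated equilibrium. The one-population result of [17] thus has no analogue for two such populations, at any order.

### 2.3 The Gaussian closure

Step 5 uses the fact that a Taylor closure sees the rates only near the mean. The Gaussian closure averages the rates against a true probability law, so one might expect it to behave better. The next result shows that it also has arbitrary attractors.

**Proposition 2.** *For every $\gamma>0$ there is an admissible, globally stable field on $\mathbb R^{2k+4}$ whose Gaussian infinite-size equations reproduce $g$ within $\gamma$. On the attractor $\Delta\ge0$, and the first coordinate has positive variance.*

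*Proof.* Let $\zeta=(y,z,\xi,\omega)$ with $\xi,\omega\in\mathbb R^k$, and let $F^0$ be the field
$$\dot y=-yz,\qquad\dot z=y^2-1-z,\qquad\dot\xi=y\omega-y^2\xi+\varepsilon g(\xi),\qquad\dot\omega=y(\xi+\varepsilon g(\xi))-\omega.$$
Let $G$ be a standard normal variable. The laws of $\nu+bG$ with $b\neq0$, which have covariance $bb^T$, form an invariant manifold of (5). Gaussian integration by parts shows that on it
$$\dot\nu=\mathbb EF^0(\nu+bG),\qquad\dot b=\mathbb E[GF^0(\nu+bG)].$$
We have $F^0(G,0,\xi,\xi G)=(0,G^2-1,\varepsilon g,\varepsilon gG)$. The laws of $(G,0,\xi,\xi G)$ therefore form an invariant manifold $\mathcal N$, with flow $\dot\xi=\varepsilon g(\xi)$.

Take $\varepsilon=0$. The linearization in $(\nu,b)$ along $\mathcal N$ is block triangular. The pairs $(\nu_y,b_z)$ and $(b_y,\nu_z)$ both have the first of the matrices
$$\begin{pmatrix}0&-1\\2&-1\end{pmatrix},\qquad\begin{pmatrix}-3&1\\1&-1\end{pmatrix},\qquad\begin{pmatrix}-1&1\\1&-1\end{pmatrix}.$$
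Each component of $(b_\xi,\nu_\omega)$ has the second, and each component of $(\nu_\xi,b_\omega)$ has the third. This gives $k$ zero eigenvalues, and the others have negative real part.

Transversally to the rank-one covariances, the linearization is the Kronecker sum of $\bar A$ with itself, as in [17], acting on the symmetric square of $\mathbb R^{2k+2}/\mathbb Rb$. The matrix $\bar A$ is triangular with diagonal $(0,-1,\dots,-1)$, and $\bar Ab=0$. All transverse eigenvalues therefore equal $-2$. By Lemma A1, $g$ is reproduced exactly for some small $\varepsilon>0$, which we fix.

Next, replace $F^0$ by $-\zeta+H(\zeta)$ with $H\in C_b^\infty$. To define $H$, multiply the $(y,z)$ components of $F^0+\zeta$ by $\chi(|(y,z)|/L)$, and the other components by $\chi(|\zeta|/L)$. As $L\to\infty$ the closed equations converge locally with all derivatives. By persistence and Lemma A2, for large $L$ they reproduce $g$ within $\gamma$ on a manifold $\Sigma_1$ where $\Delta\ge0$.

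The moments of $(y,z)$ still form an autonomous system. It has a sink near the law of $(G,0)$, which attracts a fixed neighborhood, so the compact invariant set $\Sigma_1$ projects onto this sink. In particular $y$ has the same nondegenerate Gaussian law at all points of $\Sigma_1$. Let $y_0$ be its mean, and set
$$\rho(y)=e^{i\vartheta y}-A_1-A_2\sin(y-y_0),$$
with $A_1,A_2\in\mathbb C$ chosen so that $\mathbb E\rho(y)=\mathbb E\rho'(y)=0$ under that law. Both constants tend to zero as $\vartheta\to\infty$, so we may assume $|\rho|\ge3/4$ everywhere. Add a variable $\tau\in\mathbb C$ and consider the admissible field
$$\dot\zeta=-\zeta+\chi(2|\tau|)H(\zeta),\qquad\dot\tau=\Omega(\rho(y)-\tau). \tag{10}$$

In the closed equations, $\Sigma_1\otimes\delta_0$ is invariant because $\mathbb E\rho=\mathbb E\rho'=0$. Derivatives of a Gaussian average with respect to $(\nu,\Delta)$ are averages of derivatives of the integrand. Hence the factor $\chi(2|\tau|)$, which equals $1$ near $\tau=0$, does not affect the linearization along this manifold. That linearization is triangular with respect to the degree $l$ in $\tau$. Its new diagonal blocks are $-l\Omega+O(1)$ for $l=1,2$. The manifold is thus normally attracting for large $\Omega$.

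Along any orbit of (10) itself, $|\dot y|$ is eventually bounded by a constant that depends only on $H$. For large $\Omega$ we then have $|\tau-\rho(y)|<1/4$ at all late times, and so $|\tau|>1/2$. From then on $\dot\zeta=-\zeta$. All orbits converge to $(0,\rho(0))$, where the Jacobian is Hurwitz. ∎

The mechanism is simple: each realization of $\tau$ settles far from zero, while the closure keeps $\tau$ at zero.

### 2.4 Logistic networks

We now transfer both constructions to networks of the usual WC form.

**Theorem 2.** *Fix a Taylor closure of order $K\ge2$, or the Gaussian closure, and let $\gamma>0$. There is a logistic network with the following properties.*

*i) Its WC equation is globally stable. For a Taylor closure with $K\ge3$, it is contracting.*

*ii) Its infinite-size equations reproduce $g$ within $\gamma$ on a manifold $\Sigma$.*

*iii) On $\Sigma$ all mean rates lie in $(0,1)$, and a fixed linear combination of the activities has positive variance. For the standard second-order equations, $\Delta\ge0$ on $\Sigma$.*

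*iv) For a Taylor closure, the central moments of orders $2,\dots,J$ of every current $s_i$ are smaller than $\gamma$ in absolute value on $\Sigma$.*

*Proof.* Let $F$ be the field on $\mathbb R^d$ given by Theorem 1 or Proposition 2. Call its variable $\zeta$ and its attractor $\Sigma_0$. In the Taylor case only the coordinate $y$ fluctuates. After shrinking this coordinate, we may assume that the central moments of orders $2,\dots,J$ of $u\cdot\zeta$ are as small as we wish on $\Sigma_0$, for all unit vectors $u$.

**Step 1: the network.** Let $\alpha$ be a large constant, to be fixed in Step 2 in terms of $F$ and $\Sigma_0$. Put
$$\theta(\zeta)=\chi\big(L^{-1}\log(1+|\zeta|^2)\big),\qquad\tilde F=\theta F-(1-\theta)\alpha\zeta.$$
As $L\to\infty$, the closed equations of $\tilde F$ converge to those of $F$ near $\Sigma_0$, with all derivatives.

Both $F$ and $-\alpha\zeta$ point strictly inward on all large spheres, and for large $L$ we have $\tilde F=F$ on an absorbing ball. Hence $\tilde F$ is globally stable. Also
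$$D\tilde F=\theta DF-(1-\theta)\alpha\,\mathrm{Id}+(F+\alpha\zeta)\nabla\theta^T,$$
and the last term is uniformly $O(\alpha/L)$. So $\tilde F$ is contracting for large $L$ if $F$ is.

The function $\zeta+\tilde F/\alpha$ has compact support. By Lemma B1, the difference between $\tilde F$ and a field
$$\hat F(\zeta)=\alpha\Big(-\zeta+\sum_{i=1}^Mv_if(u_i\cdot\zeta+I_i)\Big),\qquad|u_i|=1,\quad v_i\in\mathbb R^d,$$
can be made arbitrarily small in any $C_b^n(\mathbb R^d)$. We may assume that the $v_i$ span $\mathbb R^d$. For a good enough approximation, $\hat F$ has the stability properties of $\tilde F$, and its closed equations reproduce $g$ within $\gamma$ on a manifold $\Sigma_1$ close to $\Sigma_0$. For the standard second-order equations, $\Delta\ge0$ on $\Sigma_1$ by Lemma A2.

Consider the logistic network with $w_{ij}=u_i\cdot v_j$ and inputs $I_i$, and speed up time by the factor $\alpha$. Put $\zeta=\sum_jv_jx_j$, so that $s_i=u_i\cdot\zeta+I_i$. Complete $\zeta$ to linear coordinates $(\zeta,\eta)$ on $\mathbb R^M$. The WC equation becomes
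$$\dot\zeta=\hat F(\zeta),\qquad\dot\eta=-\alpha\eta+b(\zeta),\qquad b\in C_b^\infty.$$
This system is globally stable. It is contracting if $\hat F$ is, as one sees by giving $\eta$ a small weight in the norm. This proves i).

**Step 2: the remaining moments.** Say that the moment $m(\eta^\beta w(\zeta))$ has *level* $l=|\beta|$. By (3), the moments of level $0$ obey the closed equations of $\hat F$. The others satisfy
$$\frac d{dt}m(\eta^\beta w)=-l\alpha\,m(\eta^\beta w)+P_m(\eta^\beta\hat F\cdot\nabla w)+P_m(w\,b\cdot\nabla\eta^\beta).$$

For the functions $q$ that occur here, $P_m(\eta^\beta q(\zeta))$ is a polynomial in the moments of positive level, with coefficients that are smooth in those of level $0$. This follows from Definition 1, or from Gaussian integration by parts. Applying (3) to the scalings of the $\eta_i$ shows that each monomial has total multi-degree $\beta$ in $\eta$. The polynomial is therefore a linear combination of the moments $m(\eta^\beta\,\cdot\,)$, plus terms involving only lower levels. Applying (3) to the maps $(\zeta,\eta)\mapsto(\zeta,t\cdot\eta)$ shows that the coefficients of this combination depend on $\beta$ only through $l$, and do not depend on $M$.

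Thus, over a point $m_0\in\Sigma_1$, the vector $m_l$ of moments of level $l$ obeys
$$\dot m_l=\big(-l\alpha+D_l(m_0)\big)m_l+R_l(m_0,\dots,m_{l-1}). \tag{11}$$
Once the approximations of Step 1 are good enough, the norm of $D_l$ and the Lipschitz constant of the level-$0$ equations near $\Sigma_0$ have bounds that depend only on $F$ and $\Sigma_0$. We fix $\alpha$ large in terms of these bounds and of the rates of $\Sigma_0$.

Let $\phi_t$ be the flow on $\Sigma_1$, and let $\Psi_l(t,m_0)$ be the fundamental matrix of $D_l$ along the orbit from $\phi_{-t}m_0$ to $m_0$. Define, by induction on $l$,
$$m_l(m_0)=\int_0^\infty e^{-l\alpha t}\,\Psi_l(t,m_0)\,R_l(\phi_{-t}m_0)\,dt,$$
where $R_l$ is evaluated on the lower levels already constructed. The derivatives of order at most $r+1$ of $\Psi_l$ and $\phi_{-t}$ grow at an exponential rate controlled by the bounds above. For $\alpha$ large these functions are therefore $C^{r+1}$, and their graph $\Sigma$ is invariant.

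The normal linearization along $\Sigma$ is block triangular. Its diagonal blocks are the normal linearization along $\Sigma_1$ and the matrices $-l\alpha+D_l$. Hence $\Sigma$ is normally attracting, which proves ii).

**Step 3: admissibility.** The moments of $y$ and of the currents have level $0$, and $\Sigma_1$ is close to $\Sigma_0$. This gives iv) and the positivity of the variance of $y$.

For $j\ge1$ the logistic function satisfies $|f^{(j)}|\le C_jf(1-f)$. When the central moments of $s_i$ are small, it follows that $0<P_m(f(s_i))<1$. For the Gaussian closure this is automatic. In the original time, $\dot\nu_i=-\nu_i+P_m(f(s_i))$, and so $0<\nu_i<1$ on the compact invariant set $\Sigma$.

Finally, (11) shows that the point of $\Sigma$ over $m_0$ is the limit, as $t\to\infty$, of the solutions started at time $-t$ from $\phi_{-t}m_0\otimes\delta_0$. For the standard second-order equations these initial data have $\Delta\ge0$, and (5) preserves this property. ∎

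## 3 Networks of finite size

### 3.1 The finite-size moment equations

The attractors just constructed are not confined to the limit $N=\infty$.

**Theorem 3.** *Take the network of Theorem 2 and any finite-size equations for its closure. For all large $N$ they reproduce $g$ within $\gamma$ on a manifold $\Sigma_N$, and $\Sigma_N\to\Sigma$. On $\Sigma_N$ the mean rates lie in $(0,1)$, and the variance of a fixed linear combination of the activities is bounded below independently of $N$. For the Bressloff, BCC and Gaussian equations, $\Delta\ge0$ on $\Sigma_N$.*

*Proof.* Persistence gives $\Sigma_N$, and the strict inequalities of Theorem 2 survive by compactness. In the three named cases, the source terms $\sigma_i$ of Section 1.3 are positive near $\Sigma$ for large $N$. For the BCC model this holds because $2\nu_i+\dot\nu_i=\nu_i+P_m(f(s_i))+O(1/N)$. Lemma A2 then applies. ∎

### 3.2 The Markov chain

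The stochastic network shows none of this behavior.

**Proposition 3.** *For any network with a globally stable rate equation there are $C,\lambda>0$ such that, for all large $N$, all $t\ge0$ and all initial laws of finite variance,*
$$\mathbb E|X_t-x^*|^2\le Ce^{-\lambda t}\,\mathbb E|X_0-x^*|^2+\frac CN.$$

*Proof.* The chain does not explode, since its upward rates are bounded. Let $\mathcal L_N$ be its generator. Taylor's formula and (2) give, for large $N$,
$$\mathcal L_NV\le F\cdot\nabla V+\frac CN(1+|x|^2)\le-\lambda V+\frac{C'}N.$$
Dynkin's formula and $V\asymp|x-x^*|^2$ give the result. ∎

For example, let $g$ generate the geodesic flow on the unit tangent bundle of a closed hyperbolic surface. This flow is chaotic and structurally stable. Theorem 3 gives a logistic network whose Bressloff and BCC equations have a chaotic attractor for every large $N$, with admissible rates and covariances. By Proposition 3, the chain they are meant to describe settles at a single equilibrium, with fluctuations $O(N^{-1/2})$.

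## 4 Discussion

For the closures considered here, global stability of a network places no restriction on the structurally stable flows that its moment equations can display. Robustness and survival in the infinite-size limit do not certify an attractor. Neither does the test of positive rates and covariances used in [17]. By Theorem 2 iv), small fluctuations of the synaptic currents do not certify it either, unless the weights are also controlled.

Proposition 1 and Theorem 1 also separate the orders. The standard second-order equations inherit contraction from the network, because the covariance is driven only by Jacobians of $F$. From order three on, every Taylor closure has spurious attractors in some contracting network. This agrees with the numerical observation in [14] that raising the order can shrink the range in which a closure is valid.

These results have several limits.

- They are existence statements. They do not say that every correlated attractor is spurious, and [13] gives examples that describe true averages. Nor do they decide the status of the particular orbits computed in [17].
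- The attractors have open basins in moment space, but we do not claim that they are reached from uncorrelated initial data. There is no conflict with local accuracy results such as [7].
- For $K\ge3$ we proved that the attractor consists of moments of probability laws only with general rates and infinite size. For logistic networks or finite sizes we did not prove this, nor that the full covariance matrix is positive semidefinite.
- Closures outside Section 1.2 are not covered. Examples are the log-normal closure, and cumulant neglect of order at least three with no cutoff in total degree.
- We have no useful bound on the number of populations or on the weights, and we did not impose Dale's law.

The last point suggests a natural next question, which is to find structural conditions on the weights, weaker than contraction, under which the attractors of the second-order equations can be trusted.

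## Appendix A. Normally attracting manifolds

We use the following persistence theorem ([5], and [8, Theorem 4.1]). Let $\Sigma$ be normally attracting in the sense of Section 1.4. Every vector field that is sufficiently $C^{r+1}$-close near $\Sigma$ has a normally attracting manifold that is $C^{r+1}$-close to $\Sigma$ and attracts a fixed neighborhood uniformly. In particular, reproducing $g$ within $\gamma$ is an open property.

For the Gaussian closure, the coefficients of the equations are defined only for $\Delta\ge0$. They are smooth up to the boundary of this convex cone, since their derivatives are Gaussian averages of derivatives of $F$. To apply the theorem, we extend them locally by Stein's operator [16, Chapter VI], which is linear and bounded in all the norms $W^{n,\infty}$. The linearization at points of the cone does not depend on the extension, and Lemma A2 shows that our manifolds stay in the cone.

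**Lemma A1.** *Let $G_\varepsilon$ be a smooth family of vector fields with a common invariant manifold $\mathcal N$, parametrized by $\xi\in\mathbb R^k$, on which the flow is $\dot\xi=\varepsilon g(\xi)$. Suppose that at each point of $\mathcal N$ the Jacobian of $G_0$ has $k$ zero eigenvalues, and that the others have negative real part. Then the copy of $S$ in $\mathcal N$ is normally attracting for all small $\varepsilon>0$.*

*Proof.* The Jacobian of $G_0$ is Hurwitz on the quotient by $T\mathcal N$. Solving the Lyapunov equation gives a smooth family of inner products over the compact set $S$, for which this quotient map is strictly dissipative. Passing to $G_\varepsilon$ changes the Jacobian by $O(\varepsilon)$ and moves the base point at speed $O(\varepsilon)$. The linearized flow on the quotient by $T\mathcal N$ therefore decays at a rate independent of small $\varepsilon$.

Inside $\mathcal N$, the tangential and normal rates of $S$ are those of $g$ multiplied by $\varepsilon$. A block triangular linear system with bounded coefficients decays at every rate smaller than those of its diagonal blocks. This gives the required inequality between the rates. ∎

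**Lemma A2.** *Let $\Sigma$ be a normally attracting manifold of a second-order system, contained in $\{\Delta\ge0\}$. Consider a sufficiently small perturbation whose covariance equation has the form $\dot\Delta=A\Delta+\Delta A^T+B$, with $B\ge0$ near $\Sigma$. Then the perturbed manifold $\Sigma'$ also lies in $\{\Delta\ge0\}$.*

*Proof.* Let $\phi_t$ be the perturbed flow and $\pi$ a tubular projection onto $\Sigma'$. The sets $\phi_t(\Sigma)$ stay in the tubular neighborhood and approach $\Sigma'$ uniformly. By variation of constants they lie in $\{\Delta\ge0\}$. The map $\pi\circ\phi_t:\Sigma\to\Sigma'$ is homotopic to the diffeomorphism $\pi|_\Sigma$. It has degree one modulo two on each component, and is therefore onto. Every point of $\Sigma'$ is thus a limit of points with $\Delta\ge0$. ∎

## Appendix B. Approximation on the whole space

Global stability requires an approximation that is uniform on all of $\mathbb R^d$. Van Nuland [19] proved such a result in the supremum norm. We need it with derivatives and with unit input weights. The proof combines a discretization of directions, as in [19], with Wiener's Tauberian argument.

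**Lemma B1.** *Let $d\ge2$, $n\ge0$ and $q\in C_c^\infty(\mathbb R^d)$. Then $q$ is a limit in $C_b^n(\mathbb R^d)$ of finite linear combinations of functions $f(u\cdot\zeta+I)$ with $|u|=1$.*

*Proof.* Let $C_0^n(\mathbb R)$ be the space of $C^n$ functions that vanish at infinity together with their first $n$ derivatives. Let $\varsigma$ be the uniform probability on the unit sphere. Fourier inversion in polar coordinates gives
$$q(\zeta)=\int\Gamma_u(u\cdot\zeta)\,\varsigma(du),\qquad\Gamma_u(t)=C_d\int_{\mathbb R}\hat q(su)|s|^{d-1}e^{ist}\,ds.$$
The functions $\Gamma_u$ are real, and $u\mapsto\Gamma_u$ is continuous into $C_0^n(\mathbb R)$. Replace $\varsigma$ by finitely supported probabilities $\varsigma_j$ converging weakly to it, and call the resulting functions $q_j$. By equicontinuity, $q_j\to q$ in $C^n$ on compact sets.

Given $\gamma>0$, choose $L$ so that all the $\Gamma_u$ and their first $n$ derivatives are smaller than $\gamma$ for $|t|\ge L$. For $|\zeta|\ge R$, the derivatives of $q_j$ of order at most $n$ are bounded by
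$$\gamma+C\,\varsigma_j\{u:|u\cdot\zeta|/|\zeta|\le L/R\}.$$
Bound the indicator of this band by a continuous function of $u\cdot\zeta/|\zeta|$ supported in a band twice as wide. By equicontinuity again, the upper limit of the band's mass as $j\to\infty$ is at most the $\varsigma$-measure of the wider band, uniformly in $\zeta$. This measure tends to zero as $R\to\infty$. Since $q$ has compact support, $q_j\to q$ in $C_b^n(\mathbb R^d)$.

It remains to approximate each $\Gamma_u$ by combinations of translates of $f$. The translates of $f'$ are limits of such combinations, so it suffices to show that they span a dense subspace of $C_0^n(\mathbb R)$. A continuous functional on this space is a finite sum of derivatives of finite measures, and its Fourier transform is a continuous function. If the functional annihilates all translates of $f'$, the product of its transform with $\widehat{f'}(s)=\pi s/\sinh(\pi s)$ is zero. As $\widehat{f'}$ never vanishes, the functional is zero. ∎
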